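# The Complexity of Local Convergence in Degenerate Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing $N$ digits of a local minimizer of a smooth problem with $m$ inequality constraints, starting from a nearby point. A known modulus $\Lambda$ bounds the dimensions, the derivatives, a multiplier, and the constants in a second-order sufficient condition. It does not control near dependence of the constraint gradients or the slacks of inactive constraints. Under the strong second-order condition used in Hager's analysis of stabilized SQP, polynomial time and $O(\log N)$ derivative evaluations suffice from any point within distance $1/\mathrm{poly}(\Lambda)$. No constraint qualification, strict complementarity, or starting multiplier is needed. Under the usual second-order condition, the same bounds hold if the multiplier is supplied to accuracy $1/\mathrm{poly}(\Lambda)$. If it is not supplied, no polynomial-time algorithm exists unless NP = RP, even when the active gradients are linearly independent and the starting error is at most $2^{-\Lambda^d}$ for an arbitrary fixed $d$. In this case time $2^m$ times a polynomial suffices, and $2^{o(m)}$ times a polynomial is impossible under the randomized exponential time hypothesis.

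**Keywords:** degenerate optimization, stabilized SQP, second-order sufficient conditions, strict complementarity, multiplier estimation, computational complexity

## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(z)\quad\text{subject to } c(z)\le 0,\quad z\in\mathbf R^n, \tag{1}$$

with $m\ge1$ constraints and Lagrangian $\mathcal L(z,\lambda)=f(z)+\lambda^Tc(z)$. For a local minimizer $z_*$, let $\mathcal A=\{i:c_i(z_*)=0\}$, and let $\mathcal M$ be the set of $\lambda\ge0$ with $\nabla_z\mathcal L(z_*,\lambda)=0$ and $\lambda^Tc(z_*)=0$. Fix $\lambda_*\in\mathcal M$ and put $Q=\nabla_z^2\mathcal L(z_*,\lambda_*)$. Treating gradients as row vectors and writing $t_+=\max\{t,0\}$, define

$$S(w)=\sum_{i}(\lambda_*)_i(\nabla c_i(z_*)w)^2,\qquad R(w)=S(w)+\sum_{i\in\mathcal A}(\nabla c_i(z_*)w)_+^2 .$$

The zero set of $R$ is the critical cone. The local theory of sequential quadratic programming (SQP) is organized around four conditions:

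- (C1) Linear independence of the gradients $\nabla c_i(z_*)$, $i\in\mathcal A$.
- (C2) Strict complementarity: $(\lambda_*)_i>0$ for all $i\in\mathcal A$.
- (C3) The usual second-order condition: $w^TQw>0$ whenever $w\ne0$ and $R(w)=0$.
- (C4) The strong second-order condition: $w^TQw>0$ whenever $w\neq0$ and $S(w)=0$.

Robinson [19] proved local quadratic convergence of SQP under (C1)–(C3), and Bonnans [5] showed that (C2) is unnecessary. Wright [22] introduced stabilized SQP to cope with dependent gradients. Hager [11] proved that this method converges quadratically under (C4) alone, and Fernández and Solodov [9] replaced (C4) by (C3). Recent refinements appear in [12, 24].

These theorems concern starting pairs sufficiently close to $(z_*,\lambda_*)$. They do not bound the neighborhood uniformly, and they do not say how to find the starting multiplier, whose choice is known to matter [14]. The neighborhood can be tiny even for a harmless problem such as

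$$\text{minimize } (z-\epsilon)^2\quad\text{subject to } z^2+2\epsilon z\le0, \tag{2}$$

where $0<\epsilon\le1$. Here $z_*=0$, $\lambda_*=1$, $Q=4$, and (C1)–(C4) all hold. With the exact multiplier and $z_k>0$, the SQP step gives $z_{k+1}=z_k^2/(2z_k+2\epsilon)$, so the convergence is only linear until $z_k\approx\epsilon$.

The analysis of the stabilized method in [11] also deteriorates on (2). It uses Hoffman's error bound for $\mathcal M$, whose constant here is $1/(2\epsilon)$. In general it also discards the inactive constraints, which requires the error to be small relative to their slacks. Methods that identify the active set [8, 23] have the same requirement.

We ask when a nearby minimizer can be computed efficiently, by any method, from a neighborhood that does not depend on such quantities. To pose the question, we attach a modulus $\Lambda$ to (C4) and (C3), respectively:

$$w^TQw+\Lambda S(w)\ge\|w\|^2/\Lambda\quad\text{for all } w, \tag{3}$$

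$$w^TQw+\Lambda R(w)\ge\|w\|^2/\Lambda\quad\text{for all } w. \tag{4}$$

Condition (C4) holds if and only if (3) holds for some $\Lambda$. Indeed, if unit vectors $w_k$ violate (3) for $\Lambda=k$, then any cluster point violates (C4), and the converse is immediate. In the same way, (C3) is equivalent to (4) for some $\Lambda$. We let $\Lambda$ also bound the dimensions, the derivatives, and the multiplier. For (2), the value $\Lambda=3$ works for every $\epsilon$.

Our results for starting points within distance $1/\mathrm{poly}(\Lambda)$ of $z_*$ are as follows:

| | Approximate multiplier supplied | No multiplier supplied |
|---|---|---|
| Strong condition (3) | polynomial time | polynomial time |
| Usual condition (4) | polynomial time | not polynomial unless NP = RP |

Thus the two second-order conditions give the same asymptotic rate for stabilized SQP but lead to different complexity. Linear independence can be dropped at polynomial cost. Strict complementarity cannot, since the hard problems satisfy both (C1) and (C3).

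The hard problems have many active constraints with zero multipliers, many inactive constraints with tiny slacks, and nearly dependent gradients among the nearly active constraints. Corollary 1 shows that removing any one of these features restores polynomial time.

Our algorithms use the ellipsoid method and are meant to establish complexity bounds. They reduce an error bound $r$ to a multiple of $r^{3/2}$ in each iteration. This order is less than two, but the constants depend on $\Lambda$ alone.

The ingredients have several antecedents. Anitescu [3] obtained order $3/2$ using quadratic models of the constraints, with nonconvex subproblems, under the Mangasarian–Fromovitz condition and quadratic growth. Our first algorithm combines such models with convexification by rescaling the constraints [4, 18] and with Shor's dual bound [20]; see [7] for local exactness of that bound. Our second algorithm confines the multiplier to a box, as in [16]. We show that the resulting nonconvex function satisfies a weak form of star-convexity. Cutting plane methods were applied to star-convex functions in [15] and to related variational inequalities in [2].

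As for lower bounds, it is known to be hard to check local optimality [17] or to find a local minimizer of a quadratic program from scratch [1]. In our setting nothing has to be checked: the minimizer is promised to exist, to satisfy (4), and to lie extremely close to a given point. We know of no earlier hardness result under such a promise.

## 2. Convergence theory

Unsubscripted norms are Euclidean, and $\mathcal B_\delta(z)$ is the closed ball of radius $\delta$ about $z$. Our standing assumption is:

- (A) $\Lambda\ge m+n$ is an integer. On $\mathcal B_{1/\Lambda}(z_*)$, each of $f,c_1,\dots,c_m$ is twice differentiable, its value, gradient, and Hessian have norm at most $\Lambda$, and its Hessian has Lipschitz constant $\Lambda$. Moreover, $\lambda_*\in\mathcal M$ and $\|\lambda_*\|_1\le\Lambda$.

An algorithm is given $\Lambda$, an integer $N\ge2$, and rational starting data. It *computes $N$ digits* if it returns $z$ with $\|z-z_*\|\le2^{-N}$. An *evaluation* at a rational point of $\mathcal B_{1/\Lambda}(z_*)$ returns $f$, $c$, and all their first and second derivatives to a requested number of binary places. *Polynomial time* means a number of bit operations polynomial in $m$, $n$, $\log\Lambda$, $N$, and the length of the starting data.

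In the next three statements, $\gamma$ is a sufficiently large absolute integer constant.

**Theorem 1.** *Suppose that (A) and (3) hold. There is an algorithm which, given $z_0\in\mathcal B_{\Lambda^{-\gamma}}(z_*)$, computes $N$ digits in polynomial time with $O(\log N)$ evaluations. If it is run indefinitely, it also generates a bounded sequence $\lambda_k$, each of whose cluster points lies in $\mathcal M$ and satisfies (C4).*

In particular, the pairs $(z_k,\lambda_k)$ eventually lie in the neighborhoods where Hager's theorem [11] gives quadratic convergence of stabilized SQP.

**Theorem 2.** *Suppose that (A) and (4) hold. There is an algorithm which, given $z_0\in\mathcal B_{\Lambda^{-\gamma}}(z_*)$ and $\lambda_0$ with $\|\lambda_0-\lambda_*\|_\infty\le1/(3\Lambda^3)$, computes $N$ digits in polynomial time with $O(\log N)$ evaluations.*

**Corollary 1.** *Suppose that (A) and (4) hold, that $\|z_0-z_*\|\le(2\Lambda^2)^{-\gamma}$, and that no multiplier is given.*

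*(a) If at most $j$ active constraints have $(\lambda_*)_i<1/\Lambda$, where $j$ is given, then $N$ digits can be computed in time $\sum_{i\le j}\binom mi$ times a polynomial. In particular, time $2^m$ times a polynomial always suffices.*

*(b) Polynomial time suffices if $c_i(z_*)\le-1/\Lambda$ for all $i\notin\mathcal A$.*

*(c) Polynomial time suffices if the gradients at $z_*$ of all constraints with $c_i(z_*)\ge-1/\Lambda$ form a matrix of full row rank with smallest singular value at least $1/\Lambda$.*

**Theorem 3.** *There is an absolute constant $\bar\gamma$ such that the following holds for every fixed $d\ge1$. Put $\Lambda=(m+n)^{\bar\gamma}$. Consider explicitly given problems (1) in which $f$ is quartic, $c$ is quadratic, and all coefficients are integers of magnitude at most $\Lambda$, together with a starting point $z_0$. It is promised that some pair $(z_*,\lambda_*)$ satisfies (A) and (4), that (C1) holds with smallest singular value at least $1$, and that*

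$$\|z_0-z_*\|\le2^{-\Lambda^d}.$$

*If a deterministic or randomized algorithm computes $N$ digits for all such inputs in polynomial time, then* NP = RP. *If it does so in time $2^{o(m)}$ times a polynomial, then the randomized exponential time hypothesis fails; that is, 3-SAT with $\nu$ variables has an $O(2^{\epsilon\nu})$ randomized algorithm for every $\epsilon>0$.*

The multiplier in Theorem 3 is unique. By Theorem 2, estimating it to within $1/(3\Lambda^3)$ is therefore also hard. Theorem 3 is proved in Section 4.

In this section and the next, we write $\alpha=1/\Lambda$ and $f_*=f(z_*)$. The symbol $\beta$ stands for a positive quantity, possibly changing from line to line, that is bounded by an absolute power of $\Lambda$ independent of $\gamma$. We call $r$ *small* if $r\le1/\beta$. Only finitely many such requirements occur, so all of them follow from $r\le\Lambda^{-\gamma}$ when $\gamma$ is large.

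Both algorithms work with quadratic models. Suppose that $\|\bar z-z_*\|\le r$ with $r$ small. Let $\tilde f$ and $\tilde c$ be the second-order Taylor polynomials of $f$ and $c$ at $\bar z$, with coefficients accurate to within $r^3$. By Taylor's theorem, each difference $e=\tilde f-f$ or $e=\tilde c_i-c_i$ satisfies

$$|e(z_*)|\le\beta r^3,\qquad\|\nabla e(z_*)\|\le\beta r^2,\qquad\|\nabla^2e(z_*)\|\le\beta r. \tag{5}$$

Let $\tilde{\mathcal L}=\tilde f+\lambda^T\tilde c$, and let $H(\lambda)$ be its Hessian in $z$, which is affine in $\lambda$ and independent of $z$.

**Proof of Theorem 1.** We first make the Hessian of the Lagrangian positive definite, then describe one step, and finally iterate.

*Part 1 (Rescaling).* Compute each $c_i(z_0)$ to within $1/(8\Lambda)$. The result differs from $c_i(z_*)$ by at most $1/(4\Lambda)$. Let $J$ be the set of indices whose computed value is at least $-1/(2\Lambda)$. Then

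$$\mathcal A\subset J\subset\{i:c_i(z_*)\ge-3/(4\Lambda)\}. \tag{6}$$

Discard the constraints outside $J$, and replace each remaining $c_i$ by

$$\hat c_i=c_i+\tfrac\Lambda2c_i^2 .$$

By (6), $\hat c_i(z_*)\le0$, with equality exactly when $i\in\mathcal A$. For $i\in\mathcal A$ we have, at $z_*$,

$$\nabla\hat c_i=\nabla c_i,\qquad\nabla^2\hat c_i=\nabla^2c_i+\Lambda\nabla c_i^T\nabla c_i .$$

Hence the multipliers at $z_*$ are unchanged, and (3) says that the new Lagrangian has Hessian at least $\alpha I$ at $(z_*,\lambda_*)$.

The functions $\hat c_i$ satisfy the derivative bounds in (A) with $\beta$ in place of $\Lambda$. They can be evaluated from $c_i$ with $O(\log\Lambda)$ extra digits. For the rest of this proof, $m=|J|$, and $\tilde c$, $\tilde{\mathcal L}$, and $H$ refer to the model of the rescaled problem.

*Part 2 (One step).* Define

$$D=\{\lambda\ge0:\ \|\lambda\|_1\le2\Lambda,\ H(\lambda)\succeq\tfrac\alpha2I\}.$$

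For $\lambda\in D$, let $z(\lambda)$ minimize the strongly convex quadratic $\tilde{\mathcal L}(\cdot,\lambda)$, and let $\phi(\lambda)$ be the minimum value. Both can be computed exactly in polynomial time. By strong convexity and (5),

$$\phi(\lambda)+\tfrac\alpha4\|z(\lambda)-z_*\|^2\le\tilde{\mathcal L}(z_*,\lambda)\le f_*+\lambda^T\hat c(z_*)+\beta r^3. \tag{7}$$

For $\mu$ in the cube $\mathcal K=\lambda_*+[0,r^3]^m$, Part 1 and (5) give

$$\tilde{\mathcal L}(z_*,\mu)\ge f_*-\beta r^3,\qquad\|\nabla_z\tilde{\mathcal L}(z_*,\mu)\|\le\beta r^2,\qquad H(\mu)\succeq(\alpha-\beta r)I .$$

For small $r$, it follows that $\mathcal K\subset D$ and

$$\phi(\mu)\ge\tilde{\mathcal L}(z_*,\mu)-\|\nabla_z\tilde{\mathcal L}(z_*,\mu)\|^2/\alpha\ge f_*-\beta r^3\quad\text{for all }\mu\in\mathcal K. \tag{8}$$

We now find a point of $D$ that satisfies the same bound. (If $J$ is empty, there is nothing to find.) Apply Lemma 3 in the Appendix on $\mathcal B_{2\Lambda}(0)$, with cubes of side $r^3$ and the following rule $g$.

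- If $\lambda\in D$, let $g(\lambda)=-\tilde c(z(\lambda))^T$.
- If $\lambda\notin D$, then $\lambda$ violates one of the linear inequalities $\lambda_i\ge0$, $\sum\lambda_i\le2\Lambda$, or $\xi^TH(\lambda)\xi\ge\frac\alpha2\|\xi\|^2$. In the last case, symmetric Gaussian elimination finds a suitable rational $\xi$ in polynomial time. Let $g(\lambda)$ be the outward normal of the violated inequality, so that $g(\lambda)(\mu-\lambda)<0$ for all $\mu\in D$.

Lemma 3 produces a list containing some $\lambda$ with $g(\lambda)(\mu-\lambda)\ge0$ for some $\mu\in\mathcal K$. This $\lambda$ must lie in $D$, and

$$\phi(\mu)\le\tilde{\mathcal L}(z(\lambda),\mu)=\phi(\lambda)-g(\lambda)(\mu-\lambda)\le\phi(\lambda).$$

Let $\lambda^+$ maximize $\phi$ among the listed points of $D$, and put $z^+=z(\lambda^+)$. By (8), $\phi(\lambda^+)\ge f_*-\beta r^3$, so (7) yields

$$\tfrac\alpha4\|z^+-z_*\|^2-(\lambda^+)^T\hat c(z_*)\le\beta r^3. \tag{9}$$

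Both terms on the left are nonnegative. In particular, $\|z^+-z_*\|\le\beta r^{3/2}$.

*Part 3 (Iteration).* Let $t_0=\gamma$, $t_{k+1}=\lfloor4t_k/3\rfloor$, and $r_k=\Lambda^{-t_k}$. For large $\gamma$ we have $t_{k+1}\ge5t_k/4$ and $\beta r_k^{3/2}\le r_{k+1}/2$.

Given $z_k\in\mathcal B_{r_k}(z_*)$, perform Part 2 with $\bar z=z_k$ and $r=r_k$. Set $\lambda_{k+1}=\lambda^+$, and round $z^+$ with error at most $r_{k+1}/2$ to obtain $z_{k+1}\in\mathcal B_{r_{k+1}}(z_*)$. After $O(\log N)$ steps, $r_k\le2^{-N}$. Each step uses one evaluation to $O(N+\log\Lambda)$ places and takes polynomial time.

Finally, the $\lambda_k$ satisfy $\|\lambda_k\|_1\le2\Lambda$. Let $\bar\lambda$ be a cluster point. By (9), $\bar\lambda$ is supported on $\mathcal A$. Since

$$\nabla_z\tilde{\mathcal L}(z_*,\lambda^+)=H(\lambda^+)(z_*-z^+)\to0,$$

it follows from (5) that $\bar\lambda$, extended by zeros outside $J$, belongs to $\mathcal M$. Passing to the limit in $H(\lambda^+)\succeq\frac\alpha2I$ shows that $\bar\lambda$ satisfies (3) with modulus $2\Lambda$. $\square$

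Under (4), the set $D$ may be empty. We then use the starting multiplier to stabilize the Lagrangian. Put $\theta=1/(3\Lambda^3)$ and define

$$\Omega=\{\lambda\ge0:\|\lambda-\lambda_0\|_\infty\le2\theta\},\qquad P(z)=\max_{\lambda\in\Omega}\tilde{\mathcal L}(z,\lambda).$$

Since $\Omega$ is a box, a maximizer $\lambda(z)$ can be read off from the signs of the $\tilde c_i(z)$. The function $P$ need not be convex, but its gradients give valid cuts for locating $z_*$. This is the content of the next lemma, which is proved in Section 3.

**Lemma 1.** *Suppose that (A) and (4) hold, that $\|\lambda_0-\lambda_*\|_\infty\le\theta$, and that $r$ is small. Then for all $z\in\mathcal B_{3r}(z_*)$,*

$$P(z)-f_*\ge\tfrac\alpha2\|z-z_*\|^2-\beta r^3, \tag{10}$$

$$\nabla_z\tilde{\mathcal L}(z,\lambda(z))(z-z_*)\ge\tfrac23(P(z)-f_*)-\beta r^3. \tag{11}$$

**Proof of Theorem 2.** Apply Lemma 3 on $\mathcal B_{2r}(\bar z)$, with cubes of side $r^3$ and the rule

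$$g(z)=\begin{cases}\nabla_z\tilde{\mathcal L}(z,\lambda(z))&\text{if } z\in\mathcal B_{2r}(\bar z),\\ (z-\bar z)^T&\text{otherwise.}\end{cases}$$

For small $r$, the cube $z_*+[0,r^3]^n$ lies in $\mathcal B_{2r}(\bar z)$. Hence there are a listed point $z$ and a point $y$ of this cube with $g(z)(y-z)\ge0$. This inequality is impossible when $z\notin\mathcal B_{2r}(\bar z)$. Therefore $z$ lies in that ball, and

$$g(z)(z-z_*)\le g(z)(y-z_*)\le\beta r^3 .$$

By (11), $P(z)\le f_*+\beta r^3$. Let $z^+$ minimize $P$ among the listed points of $\mathcal B_{2r}(\bar z)$. Then (10) gives $\|z^+-z_*\|\le\beta r^{3/2}$. We iterate this step as in Part 3 above, keeping $\Omega$ fixed. $\square$

Lemma 1 also gives a way to compare candidate points. Define

$$F(z)=f(z)+2\Lambda\max_ic_i(z)_+ .$$

Use (10) with $\lambda_0=\lambda_*$, $r=\|z-z_*\|$, and the exact Taylor model at $z_*$. Every $\lambda\in\Omega$ has $\|\lambda\|_1\le2\Lambda$, so $P(z)\le F(z)+\beta r^3$. Thus, when $\|z-z_*\|$ is small,

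$$\tfrac\alpha4\|z-z_*\|^2\le F(z)-f_*\le\beta\|z-z_*\|. \tag{12}$$

In particular, under (A) and (4), $z_*$ is the unique best feasible point in a ball of radius $1/\beta$. The point sought in our theorems is therefore determined by $z_0$.

**Proof of Corollary 1.** Put $\delta=(2\Lambda^2)^{-\gamma}$ and $W=\{i\in\mathcal A:(\lambda_*)_i<1/\Lambda\}$. Suppose that $W\subset I\subset\mathcal A$, and append the constraints $-c_i(z)\le0$, $i\in I$, to (1). Give each new constraint the multiplier $1$, and increase $(\lambda_*)_i$ by $1$ for $i\in I$. This leaves $\mathcal L(\cdot,\lambda_*)$ unchanged and replaces $S$ by

$$S'(w)=S(w)+2\sum_{i\in I}(\nabla c_i(z_*)w)^2\ge R(w)/(1+\Lambda).$$

The enlarged problem satisfies (A) and (3) with modulus $2\Lambda^2$, so Theorem 1 applies to it.

For (a), try every set $I$ with at most $j$ elements, asking for $2N+O(\log\Lambda)$ digits. Abandon any run that fails, exceeds its time bound, or has an iterate outside $\mathcal B_{2\delta}(z_0)$. The run with $I=W$ is not abandoned. Evaluate $F$ at the remaining outputs to $2N+O(\log\Lambda)$ places, and select the smallest value. By (12), the selected point has $N$ correct digits.

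For (b), the set $J$ in (6) equals $\mathcal A$, and we take $I=J$.

For (c), evaluate the gradients at $z_0$ to within $\delta$. Let $\lambda_0$ minimize the norm of the computed Lagrangian gradient over vectors supported on $J$. By (6), the computed gradient matrix has smallest singular value at least $1/(2\Lambda)$, and $\lambda_*$ is admissible with residual at most $\beta\delta$. Hence $\|\lambda_0-\lambda_*\|\le\beta\delta\le\theta$, and Theorem 2 applies. $\square$

## 3. Growth of the stabilized Lagrangian

**Proof of Lemma 1.** Let $w=z-z_*$, so that $\|w\|\le3r$, and define

$$V=P(z)-\tilde{\mathcal L}(z,\lambda_*)=\max_{\lambda\in\Omega}(\lambda-\lambda_*)^T\tilde c(z).$$

The box $\Omega$ contains every $\lambda\ge0$ with $\|\lambda-\lambda_*\|_\infty\le\theta$. Therefore

$$V\ge\sum_i\Big(\theta\,\tilde c_i(z)_++\min\{\theta,(\lambda_*)_i\}\,(-\tilde c_i(z))_+\Big)\ge0 .$$

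Since $(\lambda_*)_i\le\Lambda$ and $1/\theta\le\beta$, this implies

$$\sum_i\big(\tilde c_i(z)_++(\lambda_*)_i|\tilde c_i(z)|\big)\le\beta V. \tag{13}$$

For $i\in\mathcal A$, (A) and (5) give

$$|\nabla c_i(z_*)w|\le\beta r,\qquad|\nabla c_i(z_*)w-\tilde c_i(z)|\le\beta r^2 .$$

In each square occurring in $R(w)$, estimate one factor by the first inequality and the other by the second. Together with (13), this gives $R(w)\le\beta rV+\beta r^3$. For small $r$, condition (4) then yields

$$w^TQw\ge\alpha\|w\|^2-\tfrac12V-\beta r^3. \tag{14}$$

Since $\lambda_*\in\mathcal M$, (5) implies $\tilde{\mathcal L}(z,\lambda_*)\ge f_*+\frac12w^TQw-\beta r^3$. Adding $V$ and using (14), we obtain

$$P(z)-f_*\ge\tfrac34V+\tfrac\alpha2\|w\|^2-\beta r^3, \tag{15}$$

which proves (10).

Now let $\lambda=\lambda(z)$. Since $\|\lambda-\lambda_*\|_\infty\le3\theta$, we have

$$\|\nabla_z^2\mathcal L(z_*,\lambda)-Q\|\le3\theta m\Lambda\le\alpha .$$

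By (5) and (14), $w^TH(\lambda)w\ge-\frac12V-\beta r^3$. Also $\tilde{\mathcal L}(z_*,\lambda)\le f_*+\beta r^3$, because $\lambda\ge0$ and $c(z_*)\le0$. As $\tilde{\mathcal L}(\cdot,\lambda)$ is quadratic,

$$\nabla_z\tilde{\mathcal L}(z,\lambda)w=\tilde{\mathcal L}(z,\lambda)-\tilde{\mathcal L}(z_*,\lambda)+\tfrac12w^TH(\lambda)w\ge P(z)-f_*-\tfrac14V-\beta r^3 .$$

By (15), $\frac14V\le\frac13(P(z)-f_*)+\beta r^3$, and (11) follows. $\square$

## 4. Hardness without a starting multiplier

We hide a satisfiability problem in the low-order digits of $z_*$. The difficulty is to do this while keeping the modulus in (4) polynomial, however small the scale of the hidden problem. Uniqueness of the satisfying assignment will supply the required curvature.

Consider a Boolean formula in conjunctive normal form with $\nu\ge1$ variables and $\kappa$ clauses, each involving at most three variables. Assume that it has exactly one satisfying assignment. Every variable then occurs in a clause, so $\nu\le3\kappa$.

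A *label* is either a pair $(i,b)$, where $i$ is a variable and $b\in\{0,1\}$, or a pair $(C,a)$, where $a$ assigns values to the variables of the clause $C$. A *conflict* is a pair of labels $\{(C,a),(i,b)\}$ with $i\in C$ and $a(i)\ne b$. There are at most $14\kappa$ labels and $24\kappa$ conflicts.

Introduce a real variable $x_p$ for each label $p$, and further variables $s_0,\dots,s_\ell$, where $\ell\ge1$ will be chosen later. Let $h(x,s)$ be the vector with components

$$\begin{aligned}
&4s_0-1,\qquad s_j-s_{j-1}^2&&(1\le j\le\ell),\\
&x_{i,0}+x_{i,1}-s_\ell&&(\text{all } i),\\
&\textstyle\sum_{a:\,a(i)=b}x_{C,a}-x_{i,b}&&(\text{all } C,\ i\in C,\ b\in\{0,1\}),\\
&x_{C,a}&&(a\text{ falsifies } C).
\end{aligned} \tag{16}$$

The last three groups are the standard linear relaxation of the formula, scaled by $s_\ell$. The first group is the familiar device of repeated squaring.

Call a label *true* if it agrees with the satisfying assignment, and *false* otherwise. Define $(s_*)_j=4^{-2^j}$ and $\sigma=(s_*)_\ell$. Let $(x_*)_p=\sigma$ for true labels and $(x_*)_p=0$ for false labels. Then $h(x_*,s_*)=0$.

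No conflict has two true labels. Let $E_0$ and $E_1$ be the sets of conflicts with no true label and with one true label, respectively. For each $C$ and $i\in C$, exactly $2^{|C|-1}+1$ of the associated conflicts lie in $E_1$. Thus $M=|E_1|$ is known without knowing the satisfying assignment. Define

$$\Gamma(u)=\sum_{\{p,q\}\in E_0}u_pu_q,\qquad A=10^6\kappa^3 .$$

**Lemma 2.** *Let $(u,t)$ be a direction in the variables $(x,s)$. Let $v\ge0$ satisfy $\|\nabla h(x_*,s_*)(u,t)\|_\infty\le v$, and $u_p\ge-v$ for every false label $p$. Then*

$$\|t\|_\infty\le2v\qquad\text{and}\qquad\|u\|^2\le2A\,\Gamma(u)+A^3v^2. \tag{17}$$

**Proof.** The first group in (16) gives $|t_0|\le v/4$ and $|t_j|\le\frac12|t_{j-1}|+v$. Hence $\|t\|_\infty\le2v$.

For false labels put $y_p=(u_p)_+$, so that $0\le y_p-u_p\le v$. Write $y_i$ for the entry at the false label of variable $i$. Say that $a$ *flips* $i$ if $a(i)$ differs from the satisfying assignment. Let

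$$\eta=\max\{5v,\sqrt{\Gamma(y)}\}.$$

For $i\in C$, at most four labels $(C,a)$ flip $i$, and all of them are false. The third group in (16) therefore gives

$$\Big|y_i-\sum_{a\text{ flips }i}y_{C,a}\Big|\le\eta. \tag{18}$$

If a false label $(C,a)$ does not flip $i\in C$, then it conflicts with the false label of $i$. In that case

$$y_i\,y_{C,a}\le\Gamma(y)\le\eta^2. \tag{19}$$

Call a false label $(C,a)$ *large* if $y_{C,a}>2\eta$. By the last group in (16), a large label satisfies its clause. By (18) and (19), it flips exactly those $i\in C$ with $y_i>\eta$. Consequently each clause has at most one large label. If this label $(C,a)$ flips $i$, then (18) gives

$$y_{C,a}-\eta\le y_i\le y_{C,a}+7\eta. \tag{20}$$

Among the $\nu+1$ disjoint intervals $(9j\eta,9(j+1)\eta]$, $1\le j\le\nu+1$, there is one, say $(\tau,\tau+9\eta]$, that contains no $y_i$. (If $\eta=0$, then $\tau=0$.) Let $U=\{i:y_i>\tau\}$. We claim that changing the values of the variables in $U$ gives a satisfying assignment.

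A clause disjoint from $U$ remains satisfied. Suppose that $C$ contains some $i\in U$. Then $y_i>\tau+9\eta$, so by (18) a large label $(C,a)$ flips $i$. By (20), every $i'$ flipped by $a$ has $y_{i'}\ge y_i-8\eta>\tau$. Every other $i'\in C$ has $y_{i'}\le\eta\le\tau$. Hence the changed assignment agrees with $a$ on $C$ and satisfies $C$. This proves the claim.

Since the satisfying assignment is unique, $U$ is empty. Thus $y_i\le\tau\le18\nu\eta$ for all $i$. Every false clause label flips some variable, so (18) gives $|u_p|\le19\nu\eta$ for all false labels. The second group in (16) then gives $|u_p|\le20\nu\eta$ for true variable labels, and the third gives $|u_p|\le78\nu\eta$ for true clause labels. Therefore

$$\|u\|^2\le14\kappa(234\kappa\eta)^2\le A\eta^2\le A\big(25v^2+\Gamma(y)\big).$$

For each conflict in $E_0$ we have $y_py_q\le u_pu_q+v\|u\|$. Hence $\Gamma(y)\le\Gamma(u)+24\kappa v\|u\|$. Using

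$$24\kappa Av\|u\|\le\tfrac12\|u\|^2+288\kappa^2A^2v^2,$$

we obtain $\|u\|^2\le2A\Gamma(u)+(50A+576\kappa^2A^2)v^2$, which implies (17). $\square$

**Proof of Theorem 3.** We construct a problem whose Lagrangian contains the products from $E_0$ but not those from $E_1$, although the construction does not know either set.

*Part 1 (The problem).* Put $K_1=290\kappa A$ and $K_2=A^4+4\ell$. Introduce a variable $\zeta_e$ for each conflict $e=\{p,q\}$, let $z=(x,s,\zeta)$, and consider

$$\begin{aligned}
\text{minimize }\ &K_2\|h(x,s)\|^2+\sum_e\zeta_e-Ms_\ell^2\\
\text{subject to }\ &-x_p\le0&&\text{for all } p,\\
&K_1x_px_q-\zeta_e\le0&&\text{for all } e,\\
&s_\ell^2-2(x_p+x_q-s_\ell)^2-\zeta_e\le0&&\text{for all } e.
\end{aligned} \tag{21}$$

Here $\kappa\le m\le62\kappa$ and $\ell\le n=O(\kappa+\ell)$. Define $z_*=(x_*,s_*,\zeta_*)$, where $(\zeta_*)_e=0$ on $E_0$ and $(\zeta_*)_e=\sigma^2$ on $E_1$.

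Of the two constraints containing $\zeta_e$, the first is active when $e\in E_0$ and the second is active when $e\in E_1$. The other has slack $\sigma^2$. In a direction $w=(u,t,\omega)$, the derivatives of the active constraints are

$$-u_p\ \ (p\text{ false}),\qquad-\omega_e\ \ (e\in E_0),\qquad2\sigma t_\ell-\omega_e\ \ (e\in E_1).$$

A subset of the columns of the active Jacobian forms $-I$. Thus (C1) holds with smallest singular value at least $1$.

Let $\lambda_*$ equal $1$ on the active constraint of each conflict and $0$ elsewhere. Then

$$\mathcal L(z,\lambda_*)=K_2\|h(x,s)\|^2+K_1\Gamma(x)-2\sum_{\{p,q\}\in E_1}(x_p+x_q-s_\ell)^2. \tag{22}$$

Every term is a product of two functions that vanish at $z_*$. Hence $(z_*,\lambda_*)$ satisfies the first-order conditions.

*Part 2 (The modulus).* For $w=(u,t,\omega)$, write $h'=\nabla h(x_*,s_*)(u,t)$. We have

$$R(w)=\sum_{E_0}\omega_e^2+\sum_{E_1}(2\sigma t_\ell-\omega_e)^2+\sum_{i\in\mathcal A}(\nabla c_i(z_*)w)_+^2 ,$$

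where the last sum includes $(-u_p)_+^2$ for each false label. Let $v$ be the smallest number allowed in Lemma 2. Then

$$v^2\le\|h'\|^2+R(w),\qquad\|t\|^2\le4(\ell+1)v^2,\qquad\|\omega\|^2\le2R(w)+48\kappa v^2. \tag{23}$$

Since $(u_p+u_q-t_\ell)^2\le3(\|u\|^2+4v^2)$, relations (22) and (17) give

$$\begin{aligned}
\tfrac12w^TQw&\ge K_2\|h'\|^2+145\kappa(\|u\|^2-A^3v^2)-144\kappa(\|u\|^2+4v^2)\\
&\ge K_2\|h'\|^2+\|u\|^2-(145\kappa A^3+576\kappa)v^2 .
\end{aligned}$$

Now $145\kappa A^3+624\kappa+4(\ell+1)\le K_2$, so (23) yields

$$\tfrac12w^TQw\ge\|w\|^2+K_2(\|h'\|^2-v^2)-2R(w)\ge\|w\|^2-(K_2+2)R(w).$$

Thus (4) holds whenever $\Lambda\ge2K_2+4$, and $z_*$ is a strict local minimizer.

The coefficients in (21) are integers bounded by a fixed polynomial in $m+n$. Moreover, $\|z_*\|_\infty\le1$ and $\|\lambda_*\|_1\le m$. Hence the coefficient bound, (A), and (4) all hold with $\Lambda=(m+n)^{\bar\gamma}$ for an absolute integer $\bar\gamma$.

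*Part 3 (Reduction).* Take $z_0=(0,s_*,0)$, which does not depend on the satisfying assignment. Then $\|z_0-z_*\|\le\sigma\sqrt n$. Choose the least $\ell\ge1$ for which

$$4^{-2^\ell}\sqrt n\le2^{-\Lambda^d}.$$

Since $n$ and $\Lambda$ are polynomially bounded in $\kappa+\ell$, the number $2^\ell$ is polynomially bounded in $\kappa$. So (21) and $z_0$ can be written down in polynomial time, and $N=2^{\ell+1}+2$ is polynomially bounded.

A point with $N$ correct digits is within $\sigma/4$ of $z_*$. It reveals the satisfying assignment, since variable $i$ has value $b$ exactly when $x_{i,b}>\sigma/2$. For an arbitrary formula we can make the same construction, run the assumed algorithm up to its time bound, and check the resulting assignment. This distinguishes formulas with exactly one satisfying assignment from formulas with none, which is the problem Unique 3-SAT.

By the theorem of Valiant and Vazirani [21] and the usual solution-preserving reduction to clauses of length three, a randomized polynomial-time algorithm for Unique 3-SAT implies NP = RP. This proves the first assertion.

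Under the hypothesis of the second assertion, Unique 3-SAT is solved in time $2^{o(\kappa)}$. For each $\epsilon>0$, the sparsification lemma [13] expresses a 3-CNF formula, in time $2^{\epsilon\nu}$ times a polynomial, as a disjunction of at most $2^{\epsilon\nu}$ such formulas with $O_\epsilon(\nu)$ clauses each. If the original formula has at most one satisfying assignment, so does each of these. Hence Unique 3-SAT has an $O(2^{\epsilon\nu})$ randomized algorithm for every $\epsilon>0$. Calabro, Impagliazzo, Kabanets, and Paturi [6] proved that the same is then true of 3-SAT. $\square$

**Remark.** Problem (21) may have other stationary points near $z_*$, but the hardness does not depend on their presence if (C1) is dropped. Take $f=0$ with the constraints

$$\pm h(x,s)\le0,\qquad-x\le0,\qquad x_px_q\le0\quad\text{for all conflicts }\{p,q\}.$$

A feasible point has $s=s_*$, and Lemma 2 with $u=x-x_*$, $t=0$, and $v=0$ shows that $x=x_*$. So $(x_*,s_*)$ is the only feasible point. The multiplier equal to $1$ on the products from $E_0$ and $0$ elsewhere gives $w^TQw=2\Gamma(u)$. Lemma 2 with $v^2=R(w)$ then gives (4) with a polynomial modulus, and Part 3 applies with $z_0=(0,s_*)$.

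## Appendix: A cutting plane bound

The following form of the ellipsoid method requires no convexity of the problem that generates the cuts.

**Lemma 3.** *Let $g$ assign a rational row vector to each rational point of $\mathbf R^k$, in time polynomial in the length of the point and of some fixed data. Given a rational ball $\mathcal B$ and a rational $\eta>0$, one can compute in polynomial time a finite list $X$ with the following property. For every cube $\mathcal K\subset\mathcal B$ of side $\eta$, there exist $x\in X$ and $y\in\mathcal K$ with $g(x)(y-x)\ge0$.*

**Proof.** We use the central-cut ellipsoid method [10, Theorem 3.2.1]. Given a ball containing a closed convex set, a separation oracle for the set, and a volume threshold, this method runs in oracle-polynomial time and queries points of polynomial length. Unless the oracle accepts one of these points, it returns an ellipsoid that contains the set and has volume at most the threshold.

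Run the method from $\mathcal B$ with threshold $\eta^k/2$. Answer each query $x$ with the normalized cut $g(x)$, and stop if $g(x)=0$. Let $X$ be the list of queries.

Suppose that the conclusion fails for some cube $\mathcal K$. Then $g(x)(y-x)<0$ for all $x\in X$ and $y\in\mathcal K$. No cut is zero, and every answer is a valid separation of the query from $\mathcal K$. The final ellipsoid therefore contains $\mathcal K$. This is impossible, since $\mathcal K$ has volume $\eta^k$. $\square$
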